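\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\hp}{\hat p}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{Admissibility and Recurrence for Arbitrary Priors\\ under Stable-Like Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine all admissible predictive densities, under Kullback--Leibler loss, based on one observation from a Cauchy or isotropic $\alpha$-stable location model ($0<\alpha<2$) in any dimension. A predictive density is admissible if and only if it is generalized Bayes for a prior $\pi$ with $\int_1^\infty p_t(0)/(p_t*\pi)(0)\,dt=\infty$, where $p_t$ is the stable transition density. The prior need not be symmetric or have a density, and the risk need not be bounded. Only the prior masses of concentric balls matter. A corresponding test holds for every closed parameter set and for continuous noise densities comparable to a common decreasing radial profile with tail indices in $(0,2)$, provided that the observed and future noise have the same law or the observed density satisfies two derivative bounds. When the laws are the same, the test is also equivalent to recurrence of the Markov process driven by the predictive density. Among profiles with positive and finite tail indices, the restriction to indices below two is necessary for the test.
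\end{abstract}

\noindent\emph{MSC:} Primary 62C15; secondary 62C07, 62C10, 60J46.\\
\emph{Keywords:} Admissibility, minimal complete class, Dirichlet form, Cauchy distribution, stable distribution, Bayesian predictive distribution.

\section{Introduction}

Two classification problems meet in the theory of admissibility. The statistical one is to list the procedures that cannot be improved. The probabilistic one is to decide which reversible Markov processes are recurrent. Their best known common instance is the change from dimension two to three, for the usual estimator of a Gaussian mean \cite{Stein56} and for Brownian motion. The full connection, however, concerns every procedure and every prior.

For the Gaussian mean, Brown \cite{Brown71} showed that admissible estimators are generalized Bayes, and that one with bounded risk is admissible exactly when an associated diffusion is recurrent. This gives an integral test for spherically symmetric priors. Without symmetry, his radial tests can be silent, and both answers then occur \cite{Roshka}. Johnstone \cite{Johnstone} developed the Poisson theory, and Eaton \cite{Eaton} gave a sufficient condition by recurrence in general models. For Gaussian prediction under Kullback--Leibler loss, \cite{BGX} obtained a complete class and sufficient conditions for admissibility.

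Takanashi and McAlinn \cite{TM23} asked for the corresponding theory when the noise has no moments. They read the uniform prior predictive density as the transition density of a L\'evy process, and stated that for the Cauchy distribution it is admissible only in $\R^1$. In \cite{TM26} they proposed a sufficient condition for other symmetric priors. The question that Brown had addressed was left open: which procedures, among all procedures, are admissible in the Cauchy model?

We answer this question for one observation. For the isotropic stable model of index $0<\alpha<2$, the admissible predictive densities are exactly the generalized Bayes ones whose prior satisfies
\begin{equation}\label{eq:intro}
\int_1^\infty\frac{p_t(0)}{(p_t*\pi)(0)}\,dt=\infty .
\end{equation}
For the uniform prior this is the usual recurrence condition $\int_1^\infty p_t(0)\,dt=\infty$. The answer is more complete than Brown's Gaussian one in two respects: it has no side condition such as bounded risk, and it is an explicit test for every prior. It shows that the directions in which the prior mass lies are irrelevant. We prove the test for a class of noise densities with stable-like tails, given by conditions (A1)--(A3) below, and we bound the amount by which an inadmissible rule can be improved.

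\subsection{Notation}
$B_r$ is the closed ball of radius $r$ about the origin of $\R^d$. For integers $k\ge0$, put $r_k=2^k$ and $A_k=\{x:r_k/2<\|x\|\le r_k\}$, and let $\langle h\rangle_k$ be the Lebesgue average of $h$ over $A_k$. For a function $\phi$ on $[0,\infty)$ and a vector $z$, $\phi(z)$ means $\phi(\|z\|)$. We write $F\lesssim G$ for $F\le CG$, and $F\asymp G$ when both $F\lesssim G$ and $G\lesssim F$. Except in corollaries and examples, implied constants depend only on the noise and never on the prior.

\section{Main Results}

\subsection{The model and the Bayes risk difference}

Let $\Theta\subset\R^d$ be closed and nonempty. Given $\theta\in\Theta$, the datum $X$ and the future value $Y$ are independent, with known densities $f(x-\theta)$ and $g(y-\theta)$. We use the following conditions.
\begin{itemize}
\item[(A1)] $f$ and $g$ are continuous and $f(z)\asymp g(z)\asymp\phi(z)$, where $\phi$ is continuous, positive and non-increasing on $[0,\infty)$. For some $0<a\le b<\infty$, the function $\tau(r)=r^d\phi(r)$ satisfies
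\[
(R/r)^a\lesssim \tau(r)/\tau(R)\lesssim (R/r)^b,\qquad 1\le r\le R.
\]
\item[(A2)] One can take $b<2$ in (A1).
\item[(A3)] Either $g=f$, or $f\in C^2$ and $\|\nabla^if(z)\|\lesssim(1+\|z\|)^{-i}f(z)$ for $i=1,2$.
\end{itemize}
We call $a$ and $b$ tail indices, since $\tau(r)\asymp P(\|X-\theta\|>r)$ for $r\ge1$. Neither symmetry nor infinite divisibility is assumed. The conditions hold with $\phi(r)=(1+r)^{-d-\alpha}$ for multivariate $t$ laws with $\alpha<2$ degrees of freedom and for isotropic stable laws of index $\alpha<2$. In both cases $X$ and $Y$ may have different scales.

A predictive density is a measurable $q(y|x)\ge0$ with $\int q(y|x)\,dy=1$. We identify two that agree almost everywhere. The risk is
\[
R_\KL(\theta,q)=\iint f(x-\theta)g(y-\theta)\log\frac{g(y-\theta)}{q(y|x)}\,dy\,dx .
\]
One rule dominates another if its risk is nowhere larger on $\Theta$ and is somewhere smaller. A rule is admissible if no rule dominates it.

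A \emph{prior} is any nonzero Borel measure $\pi$ on $\Theta$ with $\int\phi\,d\pi<\infty$. Under (A1), this says only that the marginal density is finite. Put
\[
M^\pi(x)=\int f(x-\theta)\,\pi(d\theta),\qquad M^\pi(x,y)=\int f(x-\theta)g(y-\theta)\,\pi(d\theta).
\]
The generalized Bayes predictive density is $\hp^\pi(y|x)=M^\pi(x,y)/M^\pi(x)$. Write $B_\KL(\rho,q)=\int R_\KL(\theta,q)\,\rho(d\theta)$. If $\rho$ is a prior with $\int\log(2+\|\theta\|)\,\rho(d\theta)<\infty$, then $\hp^\rho$ minimizes $B_\KL(\rho,\cdot)$, and the Bayes risk difference is
\begin{equation}\label{eq:Delta}
\Delta(\rho,\pi)=B_\KL(\rho,\hp^\pi)-B_\KL(\rho,\hp^\rho)=\int\KL\big(\hp^\rho(\cdot|x)\,\big|\,\hp^\pi(\cdot|x)\big)M^\rho(x)\,dx .
\end{equation}
Both Bayes risks are finite by Lemma~\ref{lem:risk}.

\subsection{Equivalence between admissibility and an integral test}

For $r\ge1$, define
\[
W^\pi(r)=\int\phi(r+\|\theta\|)\,\pi(d\theta),\qquad
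\cI^\pi(r)=\int_r^\infty\frac{ds}{s^{d+1}W^\pi(s)} .
\]
Our main result describes the minimal complete class.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). A predictive density is admissible if and only if it equals $\hp^\pi$ for a prior $\pi$ with
\begin{equation}\label{eq:test}
\cI^\pi(1)=\int_1^\infty\frac{dr}{r^{d+1}\int\phi(r+\|\theta\|)\,\pi(d\theta)}=\infty .
\end{equation}
If $\cI^\pi(1)<\infty$, then $\hp^\pi$ is inadmissible. Every inadmissible predictive density is dominated by an admissible one.
\end{theorem}

\begin{cor}\label{cor:stable}
Let $0<\alpha<2$, let $p_t$ be the density with characteristic function $e^{-t\|\xi\|^\alpha}$, and take $f=p_{c}$ and $g=p_{c'}$ with $c,c'>0$. The admissible predictive densities are the $\hp^\pi$ for which \eqref{eq:intro} holds. In particular, the priors that give admissible rules do not depend on $c$ or $c'$.
\end{cor}

\begin{cor}\label{cor:growth}
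Assume (A1)--(A3).
\begin{itemize}
\item If $\hp^{\pi_2}$ is admissible and $\pi_1(B_r)\le C\pi_2(B_r)$ for all large $r$, then $\hp^{\pi_1}$ is admissible.
\item Let $\phi(r)=(1+r)^{-d-\alpha}$, and let $\pi(B_r)\asymp r^\gamma(\log r)^\beta$ for large $r$, with $0\le\gamma<d+\alpha$. Then $\hp^\pi$ is admissible if and only if $\gamma<\alpha$, or $\gamma=\alpha$ and $\beta\le1$.
\end{itemize}
\end{cor}

The closest earlier statements are those of \cite{TM23,TM26}. For the uniform prior, Corollary~\ref{cor:growth} confirms their boundary $d\le\alpha$. It also confirms the power-law range in \cite[Theorem~3]{TM26}, although the integral condition stated there is not sufficient for all spherical priors (Example~\ref{ex:shell}).

Those papers start from an identity between the Bayes risk difference and a Dirichlet form. We do not use it, because it fails as an equality. For the standard Cauchy law on $\R$ and a point mass $\rho$, the Bayes risk difference against the uniform prior is $\log2$. The energy of $\sqrt{M^\rho}$ for the symbol $2|\xi|$ is $8\pi^{-2}\int_0^\infty\xi K_0(\xi)^2d\xi=4/\pi^2$, where $K_0$ is the modified Bessel function. We work with inequalities instead.

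\subsection{The size of the improvement and the role of the tails}

The integral in \eqref{eq:test} also measures how far a rule is from being admissible.

\begin{theorem}\label{thm:margin}
Assume (A1)--(A3). There are constants $c_0,C_0>0$, depending only on the noise, such that the following hold for every prior $\pi$ and every $r\ge1$.
\begin{itemize}
\item[(i)] If $\lambda\ge0$ and $R_\KL(\cdot,q)\le R_\KL(\cdot,\hp^\pi)-\lambda1_{B_r}$ on $\Theta$, then $\lambda\,\pi(B_r)\le C_0/\cI^\pi(r)$.
\item[(ii)] If $\cI^\pi(r)<\infty$, there is an admissible $\hp^{\pi^*}$ with
\[
R_\KL(\theta,\hp^{\pi^*})\le R_\KL(\theta,\hp^\pi)-c_0\frac{\phi(r+\|\theta\|)}{W^\pi(r)\,\cI^\pi(r)},\qquad\theta\in\Theta .
\]
\end{itemize}
\end{theorem}

The two bounds agree up to a constant on $B_r$ whenever $W^\pi(r)\asymp\phi(r)\pi(B_r)$. The next result shows that, within (A1), condition (A2) marks exactly the range of the test.

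\begin{theorem}\label{thm:sharp}
Assume (A1), $g=f$ and $\Theta=\R^d$, and suppose that (A2) fails. Then there are spherically symmetric priors $\pi_1,\pi_2$ that satisfy \eqref{eq:test} and give the same mass to every $B_{r_k}$, such that $\hp^{\pi_1}$ is admissible and $\hp^{\pi_2}$ is inadmissible.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\section{The Markov process of a Bayesian predictive distribution}

In this section, let $g=f$. Then $M^\pi(x,y)$ is symmetric, so $\hp^\pi$ is a transition density that is reversible for $M^\pi(x)\,dx$. This is the sample-space partner \cite{HR} of Eaton's chain. For the uniform prior it is the kernel used in \cite{TM23}. The process that jumps according to $\hp^\pi$ at rate one has the Dirichlet form
\[
\cE^\pi(u,u)=\frac12\iint\{u(x)-u(y)\}^2M^\pi(x,y)\,dx\,dy,\qquad u\in L^2(M^\pi).
\]
The form is irreducible, so it is either recurrent or transient. It is recurrent if and only if there are $u_n\in L^2(M^\pi)$ with $u_n\to1$ almost everywhere and $\cE^\pi(u_n,u_n)\to0$ \cite[Theorem~1.6.3 and Lemma~1.6.4]{FOT}.

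\begin{theorem}\label{thm:rec}
Assume (A1), (A2) and $g=f$. For every prior $\pi$, the following are equivalent: $\hp^\pi$ is admissible; $\cE^\pi$ is recurrent; $\cI^\pi(1)=\infty$.
\end{theorem}

Volume tests sufficient for recurrence of jump processes appear in \cite{MUW}, and exact criteria for power-type coefficients in \cite{Shiozawa}. Here the weight $\pi$ is arbitrary. The reason an exact test exists is that a jump from any point of $B_r$ can reach the prior mass at scale $r$ directly, wherever that mass lies. The process then behaves like a row of resistors, one for each dyadic scale, with conductances
\[
\kappa_k=r_k^d\,W^\pi(r_k).
\]
In the examples, the noise is isotropic stable of index $\alpha<2$.

\begin{example}[Uniform priors]
Lebesgue measure on $\R^d$ gives an admissible rule exactly when $d\le\alpha$. For $d>\alpha$, Theorem~\ref{thm:margin} shows that the largest risk reduction attainable throughout $B_r$, with no loss elsewhere, is of exact order $r^{-\alpha}$. If $\Theta$ is a subspace or lattice of rank $m$, the uniform prior on $\Theta$ gives an admissible rule exactly when $m\le\alpha$. This includes predicting a replicate in linear regression with isotropic stable errors.
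\end{example}

\begin{example}[Stein-type priors]
Let $d>\alpha$. The Green function prior $\|\theta\|^{\alpha-d}d\theta$, and every mixture of its translates by a finite measure, has $\pi(B_r)\lesssim r^\alpha$. All of these give admissible rules.
\end{example}

\begin{example}[Priors with gaps]\label{ex:shell}
Spread mass $r_k^\gamma$ uniformly on $\{r_k\le\|\theta\|\le1.1r_k\}$ for each $k$, where $\alpha<\gamma\le2\alpha$ and $\gamma<d+\alpha$. By Corollary~\ref{cor:growth}, $\hp^\pi$ is inadmissible. On the other hand, $M^\pi(x)\asymp r_k^{\gamma-d-\alpha}$ for $1.4r_k\le\|x\|\le1.6r_k$. So the integral $\int_1^\infty\{r^{d-\alpha+1}M^\pi(r)\}^{-1}dr$ of \cite[Theorem~3]{TM26}, formed from the marginal at radius $r$, diverges. The prior has to be smoothed at scale $r$, as in $W^\pi(r)$.
\end{example}

\section{Variational bounds for the Bayes risk difference}

Fix a prior $\pi$ and put $S_j=\sum_{k\ge j}1/\kappa_k$. Since $W^\pi$ is non-increasing and $W^\pi(2r)\asymp W^\pi(r)$, we have $\kappa_{k+1}\asymp\kappa_k$ and
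\begin{equation}\label{eq:IS}
\cI^\pi(r)\asymp S_j\qquad\text{when } r\ge1\text{ and }r_j/2<r\le r_j .
\end{equation}
The proof has three steps:
\begin{enumerate}
\item Turn a lower bound on the Bayes risk difference into a dominating admissible rule.
\item Construct proper priors that agree with $\pi$ on $B_{r_j}$ and have Bayes risk difference at most of order $1/S_j$.
\item Prove a corresponding lower bound, a Hardy inequality, for all finitely supported priors.
\end{enumerate}

The first step follows the classical argument of Stein \cite{Stein55}. See \cite{BGX} for Gaussian prediction and \cite{Komaki} for finite sample spaces.

\begin{lemma}\label{lem:dual}
Assume (A1). Let $h:\Theta\to\R$ be continuous, and suppose that $B_\KL(\rho,\hp^\rho)\le\int h\,d\rho$ for every finitely supported prior $\rho$. Then there is a prior $\pi^*$ such that $\hp^{\pi^*}$ is admissible and $R_\KL(\cdot,\hp^{\pi^*})\le h$.
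\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

The second step is Blyth's method \cite{Blyth} with radial functions, as in \cite{Brown71}. The difficulty is that relative entropy exceeds quadratic energy by an unbounded logarithmic factor on long jumps.

\begin{lemma}\label{lem:upper}
Assume (A1). Assume also (A2), or that $\pi$ is carried by the spheres $\|\theta\|=r_k$. For each $j\ge0$ and $0<S<S_j$, there is $u:\R^d\to(0,1]$, with $u=1$ on $B_{r_j}$ and $u/\phi$ bounded, such that $\Delta(u^2\pi,\pi)\lesssim1/S$. If $g=f$, then also $u\in L^2(M^\pi)$ and $\cE^\pi(u,u)\lesssim1/S$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The third step is stated first for the Dirichlet form and then for the Bayes risk difference. When $g\ne f$ there is no reversibility, and the second statement needs a separate argument.

\begin{lemma}\label{lem:hardy}
Assume (A1), $g=f$ and $S_j<\infty$. Then $\langle u^2\rangle_j\lesssim S_j\,\cE^\pi(u,u)$ for all $u\in L^2(M^\pi)$.
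\end{lemma}
\begin{proof}See Appendix~\ref{app:hardy}.\end{proof}

\begin{lemma}\label{lem:lower}
Assume (A1)--(A3) and $S_j<\infty$. For every finitely supported prior $\rho$,
\[
\frac{W^\rho(r_j)}{W^\pi(r_j)}\lesssim S_j\,\Delta(\rho,\pi).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

We now deduce the results of Sections 2 and 3.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Choose $j$ with $r_j/2<r\le r_j$. For (i), take $\rho=u^2\pi$ from Lemma~\ref{lem:upper}. Then
\[
\lambda\,\pi(B_r)\le B_\KL(\rho,\hp^\pi)-B_\KL(\rho,q)\le\Delta(\rho,\pi)\lesssim1/S .
\]
Let $S\uparrow S_j$ and use \eqref{eq:IS}. For (ii), let $h$ be the right-hand side of the asserted inequality. It is continuous by Lemma~\ref{lem:risk}. By Lemma~\ref{lem:lower} and \eqref{eq:IS}, for small enough $c_0$ and every finitely supported $\rho$,
\[
\int h\,d\rho-B_\KL(\rho,\hp^\rho)=\Delta(\rho,\pi)-c_0\frac{W^\rho(r)}{W^\pi(r)\cI^\pi(r)}\ge0 .
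\]
Now apply Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\cI^\pi(1)<\infty$, then $\hp^\pi$ is inadmissible by Theorem~\ref{thm:margin}(ii). Suppose that $\cI^\pi(1)=\infty$ and that $q$ dominates $\hp^\pi$. By Lemma~\ref{lem:risk}, the rule $(q+\hp^\pi)/2$ improves on $\hp^\pi$ by a continuous, strictly positive amount. This amount is bounded below by some $\lambda>0$ on the compact set $\Theta\cap B_r$. Taking $r$ with $\pi(B_r)>0$ contradicts Theorem~\ref{thm:margin}(i).

Next let $q$ have finite risk. Lemma~\ref{lem:dual} with $h=R_\KL(\cdot,q)$ gives an admissible $\hp^{\pi^*}$ whose risk is at most that of $q$. By the first paragraph, $\cI^{\pi^*}(1)=\infty$. If $q$ is admissible, then $q=\hp^{\pi^*}$, since otherwise their average would dominate $q$. If $q$ is inadmissible, the two risk functions differ, so $\hp^{\pi^*}$ dominates $q$. Finally, a rule whose risk is not finite has infinite risk everywhere, and is dominated by any of the admissible rules just obtained.
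\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
If $S_0=\infty$, Lemma~\ref{lem:upper} with $S=j$ gives functions $u_j\to1$ with $\cE^\pi(u_j,u_j)\to0$. If $S_0<\infty$, Lemma~\ref{lem:hardy} and Fatou's lemma exclude such a sequence. Combine this with Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of the corollaries]
The stable density satisfies $p_t(z)\asymp t(t^{1/\alpha}+\|z\|)^{-d-\alpha}$, by \cite{BG} and scaling. This gives (A1) and (A2). As a scale mixture of normal densities, $p_c$ has a derivative with respect to $\|z\|^2$ that is a constant multiple of the corresponding density in dimension $d+2$. The same estimate in dimensions $d+2$ and $d+4$ therefore gives (A3). With $r=t^{1/\alpha}\ge1$, we have $p_t(0)\asymp r^{-d}$ and $(p_t*\pi)(0)\asymp tW^\pi(r)$. Hence \eqref{eq:intro} and \eqref{eq:test} are equivalent.

By \eqref{eq:doubling} below, $\phi(r+\|\theta\|)\asymp\sum_{i\ge0}\phi(2^ir)1\{\|\theta\|\le2^ir\}$ for $r\ge1$. Thus
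\[
W^\pi(r)\asymp\sum_{i\ge0}\phi(2^ir)\,\pi(B_{2^ir}).
\]
This proves the first part of Corollary~\ref{cor:growth}. In the second part it gives $r^dW^\pi(r)\asymp r^{\gamma-\alpha}(\log r)^\beta$, and the claim follows.
\end{proof}

\section{Discussion}

\subsection{Generalization beyond location families}
When $g=f$, the proofs of Theorems~\ref{thm:main}, \ref{thm:margin} and \ref{thm:rec} use only continuity and the two-sided bound on the likelihood. These theorems therefore hold when $X$ and $Y$ have any common continuous density $p(x|\theta)\asymp\phi(x-\theta)$, with $\phi$ as in (A1) and (A2). The only change is that the entropy term in Lemma~\ref{lem:risk} becomes a bounded continuous function of $\theta$. An example is a Cauchy model whose scale is a known continuous function of $\theta$, bounded away from zero and infinity.

\subsection{Explicit domination and larger samples}
Theorem~\ref{thm:margin} gives an admissible dominating rule with a stated margin, but its prior comes from a compactness argument and is not explicit. Our results also do not cover several independent observations, or vectors with independent Cauchy coordinates. In those models the likelihood is not comparable to a single radial profile, which is what our reduction to a row of resistors requires.

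\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Preliminaries}

\subsection{Risk functions}
Condition (A1) gives, for $r,s\ge0$ and $R\ge1$,
\begin{equation}\label{eq:doubling}
\phi(2r)\asymp\phi(r),\qquad\phi(r+s)\asymp\min\{\phi(r),\phi(s)\},\qquad\sum_{i\ge0}\phi(2^iR)\asymp\phi(R).
\end{equation}
In particular $\phi(r+s)\gtrsim\phi(r)\phi(s)$, so the triangle inequality yields
\begin{equation}\label{eq:shift}
\phi(x)\phi(\theta)\lesssim\phi(x-\theta)\lesssim\min\{\phi(x)/\phi(\theta),\ \phi(\theta)/\phi(x)\}.
\end{equation}
Also $|\log\phi(r)|\lesssim\log(2+r)$, and $\phi(z)\log(2+\|z\|)$ is bounded and integrable.

\begin{lemma}\label{lem:risk}
Assume (A1).
\begin{itemize}
\item[(i)] The risk of any $q$ is either infinite everywhere, or finite and continuous.
\item[(ii)] For every prior, $\hp^\pi\le\sup g$ and $R_\KL(\theta,\hp^\pi)\le C_\pi\log(2+\|\theta\|)$.
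\item[(iii)] If $q_1\ne q_2$ have finite risk, then at every $\theta$ the risk of $(q_1+q_2)/2$ is strictly less than the average of their risks.
\end{itemize}
\end{lemma}
\begin{proof}
We have $R_\KL(\theta,q)=\int g\log g-\mathbb E_\theta\log q(Y|X)$, and $\log_+q\le q$ is integrable against $\phi(x)\phi(y)\,dx\,dy$. By \eqref{eq:shift}, the risk at any one point is finite exactly when $\log q$ is integrable against this measure. Dominated convergence then gives continuity. For (ii), \eqref{eq:shift} gives $\hp^\pi(y|x)\gtrsim\phi(x)^2\phi(y)\int\phi^2d\pi/\int\phi\,d\pi$. Part (iii) follows from strict concavity of the logarithm and positivity of $f$ and $g$.
\end{proof}

\subsection{Truncated moments}
Put $\omega_r(z)=\min\{1,\|z\|/r\}$ and $\eta_p(r)=\int\omega_r(z)^p\phi(z)\,dz$.

\begin{lemma}\label{lem:mom}
Assume (A1) and (A2). There is $\varepsilon\in(0,1]$ such that, for all $k\ge0$ and $r=r_k$,
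\begin{equation}\label{eq:mom}
\eta_2(r)\lesssim\tau(r),\qquad\eta_1(r)^2\lesssim r^{-\varepsilon}\tau(r).
\end{equation}
Moreover, for $p=0,1,2$ and all $\theta$,
\begin{equation}\label{eq:av}
\big\langle\omega_r(\cdot-\theta)^p\phi(\cdot-\theta)\big\rangle_k\lesssim\phi(r+\|\theta\|)\,\eta_p(r)/\tau(r).
\end{equation}
\end{lemma}
\begin{proof}
Splitting into dyadic shells gives $\eta_p(r)\lesssim\sum_{i=0}^k2^{-p(k-i)}\tau(r_i)$, because $\sum_{i>k}\tau(r_i)\lesssim\tau(r)$. For $p=2$, use $\tau(r_i)\lesssim2^{b(k-i)}\tau(r)$. For $p=1$, take the geometric mean of this bound and $\tau(r_i)\lesssim2^{-ai}$. This gives
\[
\eta_1(r)\lesssim\sqrt{\tau(r)}\sum_{i=0}^k2^{-ai/2}\,2^{-(1-b/2)(k-i)},
\]
and \eqref{eq:mom} follows. If $\|\theta\|\le2r$, the left side of \eqref{eq:av} is at most a constant times $r^{-d}\eta_p(r)=\phi(r)\eta_p(r)/\tau(r)$. If $\|\theta\|>2r$, it is at most a constant times $\phi(r+\|\theta\|)$, and $\eta_p(r)\gtrsim\tau(r)$.
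\end{proof}

From now on, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth non-increasing function, equal to $1$ on $[0,5/4]$ and to $0$ on $[7/4,\infty)$.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\emph{Compactness.} Fix $\theta_0\in\Theta$, and let $\pi_n$ be priors with $R_\KL(\theta_0,\hp^{\pi_n})$ bounded. We claim that there is a prior $\sigma$ such that, along a subsequence,
\begin{equation}\label{eq:lsc}
R_\KL(\theta,\hp^\sigma)\le\liminf_n R_\KL(\theta,\hp^{\pi_n}),\qquad\theta\in\Theta .
\end{equation}
Normalize so that $\phi\,\pi_n$ is a probability measure, and pass to a vague limit on $\Theta$, written as $\phi\,\sigma$. For fixed $x$, the function $f(x-\theta)/\phi(\theta)$ is continuous and lies between two positive constants. Also $g(y-\theta)\to0$ as $\|\theta\|\to\infty$. Hence, for some $c_x>0$,
\[
M^{\pi_n}(x,y)\to M^\sigma(x,y),\qquad\liminf_nM^{\pi_n}(x)\ge\max\{M^\sigma(x),c_x\}.
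\]
Apply Fatou's lemma to the nonnegative functions $\log(\sup g/\hp^{\pi_n})$. If $\sigma=0$, then $\hp^{\pi_n}\to0$ pointwise and the risk at $\theta_0$ tends to infinity, which is excluded. So $\sigma$ is a prior, $\limsup_n\hp^{\pi_n}\le\hp^\sigma$, and \eqref{eq:lsc} follows.

\emph{A rule with risk at most $h$.} Let $F\subset\Theta$ be finite. On the probability measures on $F$, put $\Psi(\rho)=B_\KL(\rho,\hp^\rho)-\int h\,d\rho\le0$. This is an infimum of affine functions, so it is upper semicontinuous and has a maximizer $\rho$. For $\theta\in F$ and $\rho_t=(1-t)\rho+t\delta_\theta$ with $0<t<1$,
\[
\Psi(\rho)\ge\Psi(\rho_t)\ge(1-t)\Psi(\rho)+t\{R_\KL(\theta,\hp^{\rho_t})-h(\theta)\}.
\]
Thus $R_\KL(\theta,\hp^{\rho_t})\le h(\theta)$. Letting $t\downarrow0$ and using Fatou's lemma gives $R_\KL(\cdot,\hp^\rho)\le h$ on $F$. Let $F$ increase to a countable dense set containing $\theta_0$. By \eqref{eq:lsc} and continuity, some prior $\sigma$ has $R_\KL(\cdot,\hp^\sigma)\le h$ on $\Theta$.

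\emph{Admissibility.} By \eqref{eq:lsc}, among these priors there is one, $\pi^*$, with the least risk at $\theta_0$. If $\hp^{\pi^*}$ were inadmissible, Lemma~\ref{lem:risk}(iii) would give a rule $q$ with strictly smaller risk everywhere. The preceding paragraph, applied to $R_\KL(\cdot,q)$ in place of $h$, would then contradict the choice of $\pi^*$. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\emph{The function $u$.} Let $\chi_k(x)=\chi(\|x\|/r_k)$. For an integer $N$, put
\[
w_k=\kappa_k^{-1}4^{-(d+b)(k-N)_+},\qquad Z=\sum_{k\ge j}w_k,\qquad u=Z^{-1}\sum_{k\ge j}w_k\chi_k .
\]
We have $\kappa_k\gtrsim\phi(r_k)\int\phi\,d\pi$ and $\phi(r_k)\gtrsim2^{-(d+b)k}$, so $w_k\le C_{\pi,N}\phi(r_k)$. Hence $Z<\infty$ and $u/\phi$ is bounded. Clearly $0<u\le1$, and $u=1$ on $B_{r_j}$. Since $Z\uparrow S_j$ as $N\to\infty$, we can fix $N$ with $Z\ge S$. The prior $\rho=u^2\pi$ integrates $\log(2+\|\theta\|)$. By \eqref{eq:shift}, $\phi M^\pi$ is bounded, so $u\in L^2(M^\pi)$.

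Let $U_k$ be the value of $u$ on the sphere of radius $r_k$, and let $\ell(x)$ be the least $\ell\ge0$ with $\|x\|\le r_\ell$. Since $\kappa_{k+1}\le2^d\kappa_k$, we have $w_{k+1}\gtrsim w_k$, and hence $U_{k+1}\gtrsim U_k$. As $u(x)\ge U_{\ell(x)}$, it follows that
\begin{equation}\label{eq:ratio}
\log_+\{U_k/u(x)\}\lesssim|k-\ell(x)| .
\end{equation}

\emph{Reduction to an entropy integral.} Put $\Phi(s,t)=s^2\log(s^2/t^2)-s^2+t^2$. By the data processing inequality, the divergence in \eqref{eq:Delta} is at most the divergence between the two posteriors. The latter, multiplied by $M^\rho(x)$, equals
\[
\min_{t>0}\int\Phi(u(\theta),t)f(x-\theta)\,\pi(d\theta),
\]
where the minimum is attained at $t^2=M^\rho(x)/M^\pi(x)$. Choosing $t=u(x)$ gives
\[
\Delta(\rho,\pi)\le H:=\iint\Phi(u(\theta),u(x))f(x-\theta)\,dx\,\pi(d\theta).
\]
If $g=f$, then also $\cE^\pi(u,u)=\int\operatorname{Var}_\theta u(X)\,\pi(d\theta)\le H$, because $\Phi(s,t)\ge(s-t)^2$. It remains to show that $H\lesssim1/Z$.

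\emph{Separation of scales.} Treating $s\le2t$ and $s>2t$ separately gives $\Phi(s,t)\le9(s-t)^2\{1+\log_+(s/t)\}$. If $s>t$, then $\log(v/t)\ge\frac12\log(s/t)$ on the upper half of $[t,s]$. Therefore, for all $s,t>0$,
\[
\sqrt{\Phi(s,t)}\lesssim\Big|\int_t^s\sqrt{1+\log_+(v/t)}\,dv\Big| .
\]
Take $s=u(\theta)$ and $t=u(x)$. For $k\ge j$, the interval between these values meets $[U_{k+1},U_k]$ in a set of length $Z^{-1}w_k|\chi_k(\theta)-\chi_k(x)|$. Write $n_k(x)=1+|k-\ell(x)|$. By \eqref{eq:ratio}, the integrand on that set is at most a constant times $n_k(x)^{1/2}$. Since $\sum_kn_k(x)^{-2}\lesssim1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Phi}
\Phi(u(\theta),u(x))\lesssim Z^{-2}\sum_{k\ge j}w_k^2\,n_k(x)^3\{\chi_k(\theta)-\chi_k(x)\}^2 .
\end{equation}

\emph{One scale.} Let $r=r_k$. We claim that, for $\pi$-almost every $\theta$,
\begin{equation}\label{eq:one}
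\int n_k(x)^3\{\chi_k(\theta)-\chi_k(x)\}^2\phi(x-\theta)\,dx\lesssim r^d\phi(r+\|\theta\|).
\end{equation}
Note that $\int_{B_{8r}}n_k^3\,dx\lesssim r^d$. If $\|\theta\|\ge4r$, only $x\in B_{2r}$ contribute. There $\phi(x-\theta)\lesssim\phi(r+\|\theta\|)$, which gives \eqref{eq:one}. If $\|\theta\|<4r$, the right side of \eqref{eq:one} is of order $\tau(r)$, and we use three regions.
\begin{itemize}
\item The region $\|x\|>8r$ contributes at most a constant times $\sum_{i>k}(1+i-k)^3\tau(r_i)\lesssim\tau(r)$.
\item The region $\|x\|\le8r$, $\|x-\theta\|\ge r/4$ contributes at most a constant times $r^d\phi(r)=\tau(r)$.
\item In the region $\|x-\theta\|<r/4$, the integrand vanishes unless both $\|x\|$ and $\|\theta\|$ lie in $(r,2r)$. So it vanishes if $\|\theta\|$ is a power of two. Otherwise $n_k(x)=2$ wherever it is nonzero, and under (A2) the contribution is at most a constant times $\eta_2(r)\lesssim\tau(r)$.
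\end{itemize}
This proves \eqref{eq:one}. Combining it with \eqref{eq:Phi}, and using $w_k\kappa_k\le1$, we obtain
\[
H\lesssim Z^{-2}\sum_{k\ge j}w_k^2\kappa_k\le1/Z . \qquad\qed
\]

\section{Proof of Lemma~\ref{lem:hardy}}\label{app:hardy}

Define probability densities and means by
\[
\nu_k(y)=\frac1{W^\pi(r_k)}\int\phi(r_k+\|\theta\|)f(y-\theta)\,\pi(d\theta),\qquad m_k=\int u\,\nu_k\,dy .
\]
Since $\nu_k\le\tau(r_k)\kappa_k^{-1}M^\pi$ and $\kappa_k\to\infty$, we have $m_k^2\le\tau(r_k)\kappa_k^{-1}\int u^2M^\pi dy\to0$.

Let $E_k=\int_{A_k}\int\{u(x)-u(y)\}^2M^\pi(x,y)\,dy\,dx$, so that $\sum_kE_k\le2\cE^\pi(u,u)$. For $x\in A_k$ and $i\in\{k,k+1\}$, we have $f(x-\theta)\gtrsim\phi(r_i+\|\theta\|)$. Hence $M^\pi(x,y)\gtrsim W^\pi(r_k)\nu_i(y)$, and Jensen's inequality gives
\begin{equation}\label{eq:poin}
\langle(u-m_i)^2\rangle_k\lesssim E_k/\kappa_k,\qquad i=k,k+1 .
\end{equation}
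Therefore $|m_k-m_{k+1}|\lesssim(E_k/\kappa_k)^{1/2}$. Summing over $k\ge j$ and applying the Cauchy--Schwarz inequality gives $m_j^2\lesssim S_j\cE^\pi(u,u)$. The lemma follows from \eqref{eq:poin} with $i=k=j$, because $1/\kappa_j\le S_j$. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Write $\Delta=\Delta(\rho,\pi)$, and put
\[
u(x)=\sqrt{\frac{M^\rho(x)}{M^\pi(x)}},\qquad v(x,y)=\sqrt{\frac{M^\rho(x,y)}{M^\pi(x,y)}},\qquad
\delta(x)=\int\{v(x,y)-u(x)\}^2M^\pi(x,y)\,dy .
\]
Then $u\in L^2(M^\pi)$. The inequality $\KL(p|q)\ge\int(\sqrt p-\sqrt q)^2$ and \eqref{eq:Delta} give $\int\delta\,dx\le\Delta$. If $g=f$, then $v$ is symmetric, and comparing both $u(x)$ and $u(y)$ with $v(x,y)$ gives
\begin{equation}\label{eq:EDelta}
\cE^\pi(u,u)\le2\Delta .
\end{equation}
So far only (A1) has been used.

For $r=r_k$ and any prior $\sigma$, put $Q^\sigma(x)=\int\omega_r(y-x)^2M^\sigma(x,y)\,dy$. Since $\omega_r(y-x)\le\omega_r(y-\theta)+\omega_r(x-\theta)$, \eqref{eq:mom} gives
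\[
Q^\sigma(x)\lesssim\int\{\tau(r)+\omega_r(x-\theta)^2\}\phi(x-\theta)\,\sigma(d\theta).
\]
By \eqref{eq:av} with $p=0$ and $p=2$,
\begin{equation}\label{eq:Q}
\langle Q^\sigma\rangle_k\lesssim W^\sigma(r).
\end{equation}

\subsection{Equal noise laws}
Let $g=f$ and $r=r_j$. By \eqref{eq:Q}, we have $Q^\pi\lesssim W^\pi(r)$ on a set $G\subset A_j$ with at least half the volume of $A_j$. Since $G$ has volume of order $r^d$, we have $\int_G\omega_r(y-x)^2dx\gtrsim r^d$ for every $y$. Also $f(x-\theta)\gtrsim\phi(r+\|\theta\|)$ for $x\in G$, and $Q^\rho\le2\delta+2u^2Q^\pi$. Hence
\[
r^dW^\rho(r)\lesssim\int_GQ^\rho dx\lesssim\Delta+\kappa_j\langle u^2\rangle_j .
\]
Divide by $\kappa_j$, and apply Lemma~\ref{lem:hardy} and \eqref{eq:EDelta}. This proves the lemma when $g=f$.

\subsection{Unequal noise laws}
Now assume the derivative bounds in (A3). The plan is to integrate the predictive density against a function of $y$ that cancels the likelihood $f(x-\theta)$. The result will be nearly independent of $x$.

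\emph{The test function.} Convolving $y\mapsto\phi(r_k+\|y\|)$ with a fixed smooth compactly supported probability density, dilated by $r_k$, gives functions $\varphi_k$ with
\[
\varphi_k(y)\asymp\phi(r_k+\|y\|),\qquad\|\nabla^i\varphi_k\|\lesssim r_k^{-i}\varphi_k\quad(i=1,2).
\]
Put $m_k=(\int\varphi_k\,d\rho/\int\varphi_k\,d\pi)^{1/2}$. Then $m_k^2\asymp W^\rho(r_k)/W^\pi(r_k)$, so we must show that $m_j^2\lesssim S_j\Delta$. Note that $m_k^2\lesssim\rho(\Theta)\tau(r_k)/\kappa_k\to0$.

Fix $k$, and let $r=r_k$ and $s=r^{1-\varepsilon/3}$, with $\varepsilon$ from Lemma~\ref{lem:mom}. Let $(\varphi,m)$ be either $(\varphi_k,m_k)$ or $(\varphi_{k+1},m_{k+1})$. For $x\in A_k$, define
\[
\psi(y)=\frac{\varphi(y)}{f(x-y)}\Big\{1-\chi\Big(\frac{\|y-x\|}{s}\Big)\Big\}.
\]
The ratio is bounded, because $\|x-y\|\le r+\|y\|$. For $1\le\|y-x\|\le r$, it is at most a constant times $\phi(r)/\phi(y-x)\lesssim(\|y-x\|/r)^d$. Also $\psi(y)=0$ for $\|y-x\|\le s$, and $1\le s\le r$. Together with (A3), these facts give
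\begin{equation}\label{eq:psi}
0\le\psi(y)\lesssim\omega_r(y-x),\qquad\|\nabla^i\psi\|\lesssim s^{-i}\quad(i=1,2).
\end{equation}

\emph{Its expectation.} Put $L(\theta)=\int\{\psi(\theta+z)-\psi(\theta)\}g(z)\,dz$. By \eqref{eq:psi},
\[
|\psi(\theta+z)-\psi(\theta)-\psi(x+z)+\psi(x)|\lesssim\omega_s(z)\,\omega_s(x-\theta).
\]
Since $\omega_s\le(r/s)\omega_r$, we get $|L(\theta)-L(x)|\lesssim(r/s)^2\eta_1(r)\,\omega_r(x-\theta)$. Consequently
\begin{equation}\label{eq:rep}
f(x-\theta)\int\psi(y)g(y-\theta)\,dy=\varphi(\theta)+L(x)f(x-\theta)+O\{e(x,\theta)\},
\end{equation}
where
\[
e(x,\theta)=\phi(r+\|\theta\|)1\{\|x-\theta\|\le2s\}+(r/s)^2\eta_1(r)\,\omega_r(x-\theta)\phi(x-\theta).
\]
Put $e^\sigma(x)=\int e(x,\theta)\,\sigma(d\theta)$. By \eqref{eq:av} with $p=1$ and by \eqref{eq:mom},
\begin{equation}\label{eq:e}
\langle e^\sigma\rangle_k\lesssim\{(s/r)^d+(r/s)^2r^{-\varepsilon}\}W^\sigma(r)\lesssim r^{-\varepsilon/3}W^\sigma(r).
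\end{equation}

\emph{Comparison of adjacent scales.} By Markov's inequality, there is a point $x\in A_k$ at which each of the five functions $\delta,Q^\rho,Q^\pi,e^\rho,e^\pi$ is at most six times its average over $A_k$. The same point serves for both choices of $(\varphi,m)$. Write $u=u(x)$ and
\[
D=\int\psi(y)\{M^\rho(x,y)-u^2M^\pi(x,y)\}\,dy .
\]
Integrate \eqref{eq:rep} against $\rho-u^2\pi$. The terms with $L(x)$ cancel, because $M^\rho(x)=u^2M^\pi(x)$. By \eqref{eq:e},
\[
\Big|D-(m^2-u^2)\int\varphi\,d\pi\Big|\lesssim r^{-\varepsilon/3}(m^2+u^2)W^\pi(r).
\]
On the other hand, let $\Delta_k=\int_{A_k}\delta\,dx$. Factoring $v^2-u^2$, and using \eqref{eq:psi}, the Cauchy--Schwarz inequality and \eqref{eq:Q}, we get
\[
|D|\lesssim\sqrt{\delta(x)}\,\big\{\sqrt{Q^\rho(x)}+u\sqrt{Q^\pi(x)}\big\}\lesssim\sqrt{\Delta_k/\kappa_k}\,(m+u)W^\pi(r).
\]
Combine the last two displays and divide by $(m+u)W^\pi(r)$. This gives
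\[
|m-u|\lesssim\sqrt{\Delta_k/\kappa_k}+r_k^{-\varepsilon/3}(m+u),\qquad m\in\{m_k,m_{k+1}\}.
\]
Choose $k_0$, depending only on the noise, so that the full coefficient of $m+u$ is at most $1/2$ for $k\ge k_0$. Bounding $m_k$ in terms of $u$, and then $u$ in terms of $m_{k+1}$, we obtain
\[
m_k\le(1+Cr_k^{-\varepsilon/3})\,m_{k+1}+C\sqrt{\Delta_k/\kappa_k},\qquad k\ge k_0 .
\]
The product of the factors $1+Cr_k^{-\varepsilon/3}$ converges, $m_k\to0$, and $\sum_k\Delta_k\le\Delta$. Iterating, for $j\ge k_0$,
\[
m_j\lesssim\sum_{k\ge j}\sqrt{\Delta_k/\kappa_k}\le\sqrt{S_j\Delta}.
\]
For $j<k_0$, use $m_j\asymp m_{k_0}$ and $S_{k_0}\le S_j$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{The priors.} Put $T_k=\sum_{i=0}^k4^i\tau(r_i)$ and $\Lambda_k=T_k/\{4^k\tau(r_k)\}$. Then $\Lambda_k\ge1$ and $\Lambda_{k+1}\asymp\Lambda_k$. Suppose that $\Lambda_k\le K$ for all $k$, with $K\ge2$. Then $T_{k-1}\le(1-1/K)T_k$, so
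\[
4^i\tau(r_i)\le K(1-1/K)^{k-i}\,4^k\tau(r_k),\qquad i\le k .
\]
This implies (A2). Hence $\Lambda_k$ is unbounded.

Let $\beta=\min\{a,1\}/2$. By dominated convergence, we can choose $k_1<k_2<\cdots$ with $\sum_k2^{-\beta|k-k_n|}/\Lambda_k\le2^{-n}$. Put $\lambda_k=2^{\beta\min_n|k-k_n|}$. Then
\begin{equation}\label{eq:two}
\sum_k\frac1{\lambda_k}=\infty,\qquad\sum_k\frac1{\lambda_k\Lambda_k}\le1,\qquad\lambda_i\le2^{\beta|i-k|}\lambda_k .
\end{equation}
Let $\mu_k=\lambda_k/\tau(r_k)$. For each $k\ge0$, the prior $\pi_1$ spreads mass $\mu_k$ uniformly on the sphere of radius $r_k$, and $\pi_2$ spreads it uniformly on $A_k$. For either measure, (A1) gives
\[
\kappa_k\asymp\sum_{i\le k}\lambda_i\frac{\tau(r_k)}{\tau(r_i)}+\sum_{i>k}\lambda_i2^{-d(i-k)}\asymp\lambda_k .
\]
So both are priors, and both satisfy \eqref{eq:test}. Lemma~\ref{lem:upper} applies to $\pi_1$ without (A2). The proofs of Theorem~\ref{thm:margin}(i) and of sufficiency in Theorem~\ref{thm:main} use only that lemma and Lemma~\ref{lem:risk}. Hence $\hp^{\pi_1}$ is admissible.

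\emph{Inadmissibility of $\hp^{\pi_2}$.} Fix a unit vector $e$. For $k\ge2$, let $G_k$ be the ball with center $r_ke$ and radius $r_k/4$, and let $H_k$ be the convex hull of $G_k\cup G_{k+1}$. The sets $H_k$ have bounded overlap. Within distance one of $H_k$, the density of $\pi_2$ is of order $\mu_kr_k^{-d}$. Therefore, for $x\in H_k$ and all $y$,
\begin{equation}\label{eq:M2}
M^{\pi_2}(x,y)\gtrsim\mu_kr_k^{-d}\phi(x-y)\gtrsim\mu_kr_k^{-d}\sum_{i=0}^k\phi(r_i)1\{\|x-y\|\le r_i\}.
\end{equation}
Let $u\in L^2(M^{\pi_2})$, and let $\bar u_k$ be its average over $G_k$. Integrating \eqref{eq:M2} in $y$ shows that $\bar u_k^2\lesssim\mu_k^{-1}\int u^2M^{\pi_2}dx\to0$.

We use a standard chaining argument. For $0\le i\le k$, divide the segment from $x$ to $y$ in $H_k$ into $n=\lceil\operatorname{diam}(H_k)/r_i\rceil$ equal pieces. The map from $(x,y)$ to the endpoints of any one piece has Jacobian $n^{-d}$. The Cauchy--Schwarz inequality then gives
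\[
r_k^{2d}(\bar u_k-\bar u_{k+1})^2\lesssim\iint_{H_k^2}\{u(x)-u(y)\}^2\lesssim\Big(\frac{r_k}{r_i}\Big)^{d+2}\iint_{H_k^2,\ \|x-y\|\le r_i}\{u(x)-u(y)\}^2 .
\]
Insert this into \eqref{eq:M2}, and use $\sum_{i\le k}\phi(r_i)(r_i/r_k)^{d+2}=r_k^{-d}\tau(r_k)\Lambda_k$. Summing over $k$, we obtain
\[
\sum_{k\ge2}\lambda_k\Lambda_k(\bar u_k-\bar u_{k+1})^2\lesssim\cE^{\pi_2}(u,u).
\]
By \eqref{eq:two} and the Cauchy--Schwarz inequality, $\bar u_2^2\lesssim\cE^{\pi_2}(u,u)$.

Finally, let $\rho$ be finitely supported, and take $u=(M^\rho/M^{\pi_2})^{1/2}$. By \eqref{eq:shift}, $u^2\gtrsim\int\phi\,d\rho/\int\phi\,d\pi_2$ on $G_2$. So \eqref{eq:EDelta} gives $\Delta(\rho,\pi_2)\ge c\int\phi\,d\rho$, with $c>0$ independent of $\rho$. Lemma~\ref{lem:dual}, with $h=R_\KL(\cdot,\hp^{\pi_2})-c\phi$, provides a rule that dominates $\hp^{\pi_2}$. \qed

\end{document}
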